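\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\fsim}{\succcurlyeq}
\newcommand{\idlesim}{\succcurlyeq_{idle}}
\newcommand{\down}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\nat}{nat}
\DeclareMathOperator{\rct}{rct}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Lower bounds for antichain-based multiprocessor\\
schedulability tests for sporadic tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindström, Geeraerts and Goossens accelerated the exact schedulability test
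of Baker and Cirinei with an antichain algorithm. They proposed coarser
simulation relations, backward methods and symbolic data structures as further
improvements. We prove unconditional worst-case limits on these improvements.
The limits hold in discrete time on any fixed number $m\geq2$ of processors,
for global DM with implicit deadlines and for global EDF with constrained
deadlines. We construct three families of schedulable sets of $n$ tasks with
periods polynomial in $n$. On the first, every forward simulation that
compares states task by task leaves an antichain with $N^{1-\varepsilon}$ of
the $N$ states of the automaton, for any fixed $\varepsilon>0$. On the second,
every ordered binary decision diagram or sharing tree that separates the
reachable states from the unsafe ones has size $2^{\Omega(n)}$. On the third,
the antichain has size $2^{\Omega(n^{1/6}/\sqrt{\log n})}$ for every simulation
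that polynomial-size monotone real circuits can evaluate from the next arrival
times of the idle tasks.
\end{abstract}

\section{Introduction}

We study the cost of deciding exactly whether a set of sporadic hard real-time
tasks meets all its deadlines on identical processors. Baker and
Cirinei~\cite{BC} reduced this question to reachability in a finite automaton
of exponential size. Lindström, Geeraerts and Goossens~\cite{LGG} showed that
much of this automaton can be skipped. Their \emph{idle tasks simulation
relation} discards a state when another state differs from it only by letting
idle tasks submit their jobs earlier. The states that remain form an
\emph{antichain}.

In their experiments this removes about 70\% of the states. To go further,
they suggest coarser simulations (in particular ones that exploit the
scheduling policy), backward simulations, binary decision diagrams (BDDs) and
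covering sharing trees. We ask how much these ideas can gain in the worst case.
Exhibiting many incomparable states does not answer the question, since a
better relation might make them comparable. We therefore bound the size of the
\emph{proof of schedulability} that the algorithm holds when it stops.

\paragraph{Related work.}
The antichain test has been extended to arbitrary deadlines~\cite{GGL} and to
mixed criticality~\cite{PPGG}, and a backward antichain algorithm has been
designed for online feasibility~\cite{GGN}. For global fixed priorities, Sun
and Lipari~\cite{SL} gave a weak simulation in continuous time, and Burmyakov
\emph{et al.}~\cite{BBT,BBL} developed further pruning rules.

The closest negative results are complexity-theoretic. Schedulability is
PSPACE-complete when the scheduler is part of the input~\cite{GGL}, and is
strongly coNP-complete for EDF on one processor~\cite{EY}. Such results yield
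only conditional bounds, and they do not restrict a simulation that is tailored
to one task set. The bounds of Ferrara, Liberatore and Schaerf~\cite{FLS} on
data structures for general model checking are conditional too. We know of no
earlier unconditional bound for EDF or DM that applies to a whole class of
simulations.

We borrow several ideas. Splitting a failing execution into a past and a
future, and extracting a circuit that tells them apart, follows the
interpolation method of proof complexity~\cite{Kra,Mun,Pud}. The circuit lower
bounds we apply are due to Bova \emph{et al.}~\cite{BCMS} and to
Pudlák~\cite{Pud}. As in Dhall and Liu's example~\cite{DL}, our task sets make
many light tasks delay a heavy one. Their two phases, linked by minimum delays,
resemble the flow shop of Yu, Hoogeveen and Lenstra~\cite{YHL}.

\paragraph{This research.}
Our results concern $m\geq2$ processors, DM with implicit deadlines or EDF with
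constrained deadlines, and polynomial periods. We first show that the relation
of~\cite{LGG} is essentially optimal, in the worst case, among those that
compare states task by task. On one family of task sets, all of them leave
$N^{1-\varepsilon}$ of the $N$ states, whether the search runs forward or
backward (Theorem~\ref{thm:boxes}).

Our main tool for going beyond such relations is an embedding theorem
(Theorem~\ref{thm:embed}). It plants any monotone separation problem with short
certificates in the next arrival times of the idle tasks of a schedulable task
set. Negative instances become reachable states, and positive instances become
states from which a deadline can be missed. We deduce a $2^{\Omega(n)}$ bound
for ordered BDDs and sharing trees (Theorem~\ref{thm:dnnf}). We also deduce a
$2^{n^{\Omega(1)}}$ bound for simulations evaluated by polynomially many
monotone operations, which may add, sort and compare quantities across tasks
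(Theorem~\ref{thm:mono}).

\paragraph{Paper organization.}
Section~\ref{sec:problem} recalls the automaton and the algorithms.
Section~\ref{sec:boards} translates a packing puzzle into task sets.
Section~\ref{sec:boxes} applies this translation to task-wise simulations.
Section~\ref{sec:embed} proves the embedding theorem, and
Section~\ref{sec:cons} draws its consequences. Section~\ref{sec:concl}
concludes. Appendix~\ref{app} proves an arithmetic lemma used in
Section~\ref{sec:boards}.

\section{Problem definition}\label{sec:problem}

Time is discrete. Each of $n$ sporadic tasks $\tau_i$ has an execution time
$C_i$, a relative deadline $D_i$ and a minimum interarrival time, or period,
$T_i$. These are integers with $1\leq C_i\leq D_i\leq T_i$. Deadlines are
\emph{implicit} if $D_i=T_i$ for all $i$.

\begin{definition}[Automaton \cite{BC,LGG}]
A \emph{state} gives each task two counters, $\nat(\tau_i)\in\{0,\dots,T_i\}$
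and $\rct(\tau_i)\in\{0,\dots,C_i\}$, so there are
$N=\prod_i(T_i+1)(C_i+1)$ states. A task is \emph{active} if its $\rct$ is
positive, and \emph{idle} otherwise. All counters are zero in the initial state
$S_0$. A transition, or \emph{tick}, has two steps.
\begin{enumerate}
\item Any set of tasks with $\nat=\rct=0$ release a job, which sets their
counters to $\nat=T_i$ and $\rct=C_i$.
\item The $m$ active tasks of highest priority run (all of them if there are
fewer). Their $\rct$ decreases by one, and so does the $\nat$ of every task
whose $\nat$ is positive.
\end{enumerate}
DM gives priority to the smaller $D_i$, and EDF to the smaller
$\nat(\tau_i)-(T_i-D_i)$. Ties go to the smaller index. The \emph{laxity} of
$\tau_i$ is $\nat(\tau_i)-(T_i-D_i)-\rct(\tau_i)$. A \emph{failure state} is one
in which an active task has negative laxity.\footnote{The word ``active'' is
absent from \cite{LGG}. It is needed when $D_i<T_i$, as $S_0$ would otherwise be
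a failure state.}
\end{definition}

A task is active \emph{in a tick} if it is active after the first step of that
tick. A state is \emph{unsafe} if it can reach a failure state, and \emph{safe}
otherwise. The task set is \emph{schedulable} if $S_0$ is safe.

\begin{definition}[Simulation relation \cite{LGG}]
A \emph{(forward) simulation} is a preorder $\fsim$ on states such that,
whenever $S\fsim S'$, every successor $U'$ of $S'$ is matched by a successor
$U\fsim U'$ of $S$, and $S$ is a failure state if $S'$ is one. We write
$\down S=\{S'\mid S\fsim S'\}$ and $\up S=\{S'\mid S'\fsim S\}$, and extend this
notation to sets by taking unions.
\end{definition}

For instance, $S\idlesim S'$ holds if the two states have the same active tasks
with the same counters, and every idle task has a $\nat$ in $S$ no larger than
in $S'$. This is a simulation for both DM and EDF~\cite{LGG}.

The \emph{forward algorithm} (Algorithm~2 of~\cite{LGG}) starts from
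$X=\{S_0\}$. It repeatedly adds the successors of $X$ and keeps the maximal
elements, until $X$ is stable or contains a failure state. The \emph{backward
algorithm}~\cite{DR} works from the failure states. On a schedulable task set,
it ends with the minimal unsafe states $X$, so that $\up X$ is the set of
unsafe states.

\begin{definition}[Separator]
A \emph{separator} is a set of safe states that contains every state reachable
from $S_0$.
\end{definition}

\begin{lemma}\label{lem:sep}
On a schedulable task set, the forward algorithm ends with a set $X$ such that
$\down X$ is a separator.
\end{lemma}
\begin{proof}
A state is discarded only in favour of one that simulates it. So at the end,
$\down X$ contains $S_0$ and all successors of $X$. Since $\fsim$ is a
simulation, $\down X$ is closed under successors. It contains no failure state
because $X$ contains none.
\end{proof}

For the backward algorithm, the complement of $\up X$ is a separator. The
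algorithms of~\cite{DR} that use \emph{backward} simulations are obtained by
reversing the transitions and exchanging initial and failure states. They also
end with a representation of a separator or of its complement.

Remark that no lower bound can hold for \emph{all} simulations. Let $S\fsim S'$
iff $S=S'$, or $S=S_0$ and $S'$ is safe. This is a simulation because $S_0$ is
its own successor, and with it the forward algorithm ends with $X=\{S_0\}$ on
every schedulable task set. This relation is decidable in polynomial space, so
even a lower bound for all polynomial-time simulations would prove
$\mathrm{P}\neq\mathrm{PSPACE}$. We will thus restrict the form of the
relation, while letting it depend arbitrarily on the task set and the
scheduler.

From now on we fix $m\geq2$ and one of the two schedulers. Asymptotic constants
may depend on $m$.

\begin{definition}[Admissible family]
An \emph{admissible family} is a sequence of schedulable task sets in which $n$
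tends to infinity, the periods are bounded by a polynomial in $n$ and, if the
scheduler is DM, the deadlines are implicit.
\end{definition}

\section{Formal definition of the task sets}\label{sec:boards}

All our task sets come from the following puzzle. All numbers in it are
non-negative integers, and operations and inequalities on vectors are
componentwise.

\begin{definition}[Board]
A \emph{board} has $K\geq2$ \emph{bins} $0,\dots,K-1$ and a set of
\emph{pieces}. Bin $j$ has a \emph{limit} $\ell_j$ and at most $\kappa$
\emph{places}. Piece $i$ has a \emph{weight} $w_i$ and a \emph{budget}
$s_i\leq2K-2$. Every piece and every place has a \emph{class} in
$\{1,\dots,d\}$, and each class has as many pieces as places.
\end{definition}

\begin{definition}[Layout]
A \emph{layout} puts each piece $i$ in a bin $\varphi(i)$ so that, in every bin
$j$, the pieces have the same multiset of classes as the places and have total
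weight at most $\ell_j$. Two layouts $\varphi,\psi$, possibly equal, are
\emph{compatible} if $\varphi+\psi\leq s$.
\end{definition}

Intuitively, each piece will be a task, and a deadline miss will require two
jobs from each of them within one long window. The first jobs form a layout
whose bins are counted from the start of the window. The second jobs form a
layout whose bins are counted from its end. The periods force these layouts to
be compatible.

We first merge classes and weights into sizes. Let $B=\kappa d^\kappa+1$ and
$\Lambda=1+\max_j\ell_j$. The \emph{code} of class $a$ is
\[
\gamma(a)=B^\kappa+\sum_{e=1}^{\kappa}a^eB^{e-1}.
\]
A piece $i$ of class $a$ has \emph{size} $c_i=\Lambda\gamma(a)+w_i$. For $j<K$,
let $\Gamma_j$ be the sum of the codes of the places of bin $j$, and let
$b_j=\Lambda\Gamma_j+\ell_j$. For $K\leq j\leq2K-2$, let $b_j=0$. Let $h$ be the
least power of two that exceeds every $2b_j$ and every $2c_i$.

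For each $0\leq j\leq2K-2$ we add a \emph{post} $j$, of size $h-b_j$ and budget
$2j$. Pieces and posts are called \emph{items}, and we write $c_i$ and $s_i$ for
the size and budget of any item. A \emph{packing} maps the items to
non-negative integers so that the items with any given image have total size at
most $h$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:pack}
Every layout becomes a packing when post $j$ is mapped to $j$ for all $j$.
Conversely, if two packings satisfy $\varphi+\psi\leq s$ on all items, then
their restrictions to the pieces are compatible layouts.
\end{lemma}

\begin{definition}[Task set of a board]\label{def:tasks}
Let $W$ be the total size of the items, and let
\[
G=4h,\qquad R=2(W+h),\qquad H=8KG+2R,\qquad
L=\begin{cases}H+h&\text{for DM,}\\ H+R+G&\text{for EDF.}\end{cases}
\]
The tasks are, by increasing index:
\[
\begin{array}{l|ccc}
 & T & D & C\\\hline
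m-2\text{ \emph{fillers}} & 1 & 1 & 1\\
\text{the \emph{clock}} & G & G & h\\
\text{each item } i & T_i=H-s_iG & T_i\text{ for DM},\ R+G\text{ for EDF} & c_i\\
\text{the \emph{victim}} & L & L & L-2W+1
\end{array}
\]
\end{definition}

A board with $p$ pieces gives $n=p+2K-1+m$ tasks. All periods are $O(nh)$, and
all execution times except that of the victim are at most $h$. If $\kappa$, the
weights and the limits are bounded, then $h$ is polynomial in $d$. Since all
budgets are at most $4K-4$, every item satisfies
\begin{equation}\label{eq:T}
T_i>R+G\qquad\text{and}\qquad 2T_i\geq H+h+2R .
\end{equation}

\begin{lemma}\label{lem:busy}
In every execution from $S_0$, the clock and the fillers run whenever they are
active, and among any $R$ consecutive ticks there is one with no active item.
In particular, only the victim can cause a failure.
\end{lemma}
\begin{proof}
Consider the first tick $t$ at which one of the two claims is violated. Every
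item job active in $t$ was released after $t-R$, so under EDF its deadline is
later than $t+G$. Under both schedulers, the clock and the fillers therefore
have priority over the items in tick $t$. Together with the victim they are
only $m$ tasks, so they run if they are active.

Hence $t$ ends a sequence of $R$ ticks that all have an active item, and no
item is active in the tick before this sequence. By~\eqref{eq:T}, each item
releases at most one job in the sequence, so at most $W$ units of item work are
available. The clock runs in at most $h\lceil R/G\rceil<R/2+h$ of these ticks,
which leaves more than $W$ others. In each of those, at most $m-1$ active tasks
are not items, so an item runs. This is a contradiction.

All jobs other than the victim's thus meet their deadlines, and such a job
never has negative laxity.
\end{proof}

\begin{lemma}\label{lem:sound}
If no two layouts are compatible, then the task set is schedulable.
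\end{lemma}
\begin{proof}
Consider an infinite execution from $S_0$ that visits a failure state. Shift
time so that the first victim job to fail is released at time $0$. Its laxity
starts at $2W-1$, so there are $2W$ ticks in $[0,L)$ in which it is active but
does not run. Fix such ticks and call them \emph{blocked}.

In a blocked tick, $m$ jobs with priority over the victim run, and at least one
is an item job. Any such item job is released after $-R$, by
Lemma~\ref{lem:busy}. It is also released before $H+h$. Under DM this is because
$L=H+h$. Under EDF its deadline is at most $L$, so it is released by time $H$.

Let $\mathcal J$ be the set of item jobs released in the open interval
$(-2R,H+h)$. By~\eqref{eq:T} it has at most two jobs of each item, so its total
work is at most $2W$. Each of the $2W$ blocked ticks executes some of this
work. Therefore $\mathcal J$ has exactly two jobs of each item, these jobs run
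only in blocked ticks, and exactly one item runs in each blocked tick. It
follows that the clock runs in every blocked tick, and that all jobs of
$\mathcal J$ are released after $-R$.

We claim that the clock runs in every tick $t$ in which some $J\in\mathcal J$
is active. Suppose not. Then the active item job $J'$ of highest priority runs
in $t$. It was released after $t-R>-2R$. Under EDF, it was released no later
than $J$. Under DM, it was released by time $t$, and $t<L=H+h$ because $J$ still
has to run in a blocked tick. In both cases $J'\in\mathcal J$. So $t$ is blocked
and the clock runs in $t$, a contradiction.

Each clock job runs in $h$ consecutive ticks, and distinct clock jobs start at
least $G>h$ apart. Each job of $\mathcal J$ is thus released and completed
within a single clock job. Let $u_i$ and $u_i'$ be the start times of the clock
jobs that contain the first and the second job of item $i$. Both lie in
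$(-h,H+h)$, and $u_i'-u_i>T_i-h$. Define
\[
\varphi(i)=\Big\lfloor\frac{u_i+h}{G}\Big\rfloor,\qquad
\psi(i)=\Big\lfloor\frac{H+h-u_i'}{G}\Big\rfloor .
\]
Items with the same value of $\varphi$ run their first jobs one at a time within
the same clock job, so $\varphi$ is a packing. Likewise $\psi$ is a packing.
Finally,
\[
\varphi(i)+\psi(i)<\frac{H+3h-T_i}{G}=s_i+\frac34 .
\]
Lemma~\ref{lem:pack} now gives two compatible layouts.
\end{proof}

We can now describe the states on which our lower bounds rest.

\begin{theorem}\label{thm:real}
Consider a board that has a layout but no two compatible layouts. Its task set
is schedulable. Moreover, there are states $S[y]$, indexed by the maps $y$ from
the pieces to $\{0,\dots,K-1\}$, such that:
\begin{enumerate}
\item in $S[y]$, piece $i$ is idle with $\nat=(K-1-y_i)G$, and the counters of
the other tasks do not depend on $y$;
\item $S[y]$ is reachable if $y=\min(s-\varphi,K-1)$ for some layout
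$\varphi\leq s$;
\item $S[y]$ is unsafe if $y\geq\psi$ for some layout $\psi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Schedulability is Lemma~\ref{lem:sound}. We use the following releases for the
tasks that are not pieces. The victim is released at $0$ and the fillers in
every tick. For $0\leq j\leq2K-2$, the clock and post $j$ are released at $jG$
and at $H-jG$. This respects all periods.

Pieces will only be released together with the clock, and according to a
layout. By Lemma~\ref{lem:pack}, the items released with one clock job then have
total size at most $h$. Under both schedulers they rank below the fillers and
the clock, and above the victim. So they run one at a time and complete within
that clock job. The victim is delayed exactly in the ticks in which an item
runs.

Let $\varphi$ be any layout. Release each piece $i$ at $\varphi(i)G$, and stop
at time $t^*=H-(K-1)G$, before the releases of that instant. Every item has
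completed one job, and the posts $K,\dots,2K-2$, of size $h$, have completed a
second one. Put $W'=W-(K-1)h$. The victim has been delayed for $2W-W'$ ticks,
so its counters are
\[
\nat=L-t^*,\qquad \rct=L-t^*-W'+1 .
\]
It is indeed still active, since $W'\leq Kh\leq L-t^*$. The counters of the
tasks that are not pieces do not depend on $\varphi$, and we use them to define
all the states $S[y]$. Piece $i$ is idle with
\[
\nat=\max\{0,\ \varphi(i)G+T_i-t^*\}=\big(K-1-\min\{s_i-\varphi(i),K-1\}\big)G .
\]
This proves the first two points.

For the third, start from $S[y]$ at time $t^*$. Piece $i$ may be released from
time $H-y_iG$ on, so we can release it at $H-\psi(i)G$. The pieces and the posts
$0,\dots,K-1$ then run in $W'$ ticks of $[t^*,H+h)\subseteq[t^*,L)$. This leaves
the victim only $L-t^*-W'$ ticks, and it misses its deadline.
\end{proof}

\section{Task-wise simulation relations}\label{sec:boxes}

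\begin{definition}[Task-wise simulation]
A \emph{box} is a set of states of the form $X_1\times\dots\times X_n$, where
$X_i$ is a set of pairs $(\nat,\rct)$ for $\tau_i$. A simulation is
\emph{task-wise} if it is a product of $n$ preorders, the $i$th of which
compares the pairs $(\nat,\rct)$ of $\tau_i$.
\end{definition}

The relation $\idlesim$ is task-wise. For any task-wise simulation, all sets
$\down S$ and $\up S$ are boxes.

\begin{theorem}\label{thm:boxes}
For every $\varepsilon>0$ there is an admissible family with periods $O(n)$ in
which at least $N^{1-\varepsilon}$ boxes are needed to write any separator, or
the set of unsafe states, as a union of boxes. Hence, with any task-wise
simulation, both the forward and the backward algorithm end with at least
$N^{1-\varepsilon}$ states.
\end{theorem}
\begin{proof}
Fix an integer $r\geq1$ with $2r/(2r+3)>1-\varepsilon$, and let $g\geq2$. The
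board has $K=g+2$ bins and three classes, called letters, tokens and switches:
\[
\begin{array}{l|l|c}
\text{class}&\text{pieces}&\text{budget}\\\hline
\text{letters}&rg\text{ of weight }0,\ rg\text{ of weight }1&g-1\\
\text{tokens}&g\text{ of weight }1,\text{ one of weight }0,\text{ one of weight }2&2K-2\\
\text{switches}&\text{one of weight }0,\text{ one of weight }1&2g+1
\end{array}
\]
Each bin $j<g$ has limit $r+1$ and places for $2r$ letters and one token. Bins
$g$ and $g+1$ have limits $1$ and $2$, and each has places for one token and one
switch.

An \emph{arrangement} puts $2r$ letters in each bin $j<g$. It has
\emph{type~0} if each of these bins gets $r$ letters of weight $1$. It has
\emph{type~1} if one gets $r+1$, another gets $r-1$, and the rest get $r$.

The weights and the limits both add up to $rg+g+3$, so a layout meets every
limit exactly. For $\delta\in\{0,1\}$, say that a layout has \emph{mode}
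$\delta$ if the switch of weight $1$ is in bin $g+\delta$. In mode~0 the last
two bins take the tokens of weights $0$ and $2$. In mode~1 they take two tokens
of weight $1$. So the arrangements that occur in layouts of mode $\delta$ are
exactly those of type $\delta$.

Suppose that $\varphi$ and $\psi$ are compatible. No switch is in bin $g+1$ in
both, so their modes differ. Over the letters, $\varphi+\psi$ has average $g-1$
and never exceeds $g-1$. Thus $\psi=g-1-\varphi$ on the letters, and the two
arrangements have the same type. This is a contradiction, so
Theorem~\ref{thm:real} applies.

For a map $\chi$ from the letters to $\{0,\dots,g-1\}$, let $S[\chi,\delta]$ be
the state $S[y]$ in which $y$ equals $\chi$ on the letters, equals $K-1$ on the
tokens, and gives the switches their positions in mode $\delta$. Then:
\begin{enumerate}
\item[(a)] $S[\chi,\delta]$ is reachable if $\chi$ is an arrangement of type
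$1-\delta$. To see this, apply Theorem~\ref{thm:real} to a layout of mode
$1-\delta$ whose arrangement is $g-1-\chi$.
\item[(b)] $S[\chi,\delta]$ is unsafe if $\chi\geq\chi''$ for some arrangement
$\chi''$ of type $\delta$.
\end{enumerate}

Let $\chi\neq\chi'$ be arrangements of type~0, and let $a$ be a letter with
$\chi(a)\neq\chi'(a)$. Choose a letter $b$ of the other weight with
$\chi(b)=\chi'(a)$. Exchanging $a$ and $b$ in $\chi$ gives an arrangement
$\chi''$ of type~1. Since $\chi$ and $\chi'$ have the same sum, we can choose
$a$ in either of two ways.

If $\chi(a)<\chi'(a)$, then $\chi''\leq\max(\chi,\chi')$, so
$S[\max(\chi,\chi'),1]$ is unsafe by~(b). This state lies in every box that
contains $S[\chi,1]$ and $S[\chi',1]$. These two states are reachable by~(a),
and no box of safe states contains both.

If $\chi(a)>\chi'(a)$, then $\chi''\geq\min(\chi,\chi')$, so
$S[\chi'',0]\idlesim S[\min(\chi,\chi'),0]$. The former state is reachable
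by~(a), so both are safe. Thus $S[\chi,0]$ and $S[\chi',0]$ are unsafe by~(b),
and no box of unsafe states contains both.

Both unions therefore need one box for each arrangement of type~0. The number
of these arrangements is
\[
\left(\frac{(rg)!}{(r!)^g}\right)^2\geq (g/3)^{2rg}.
\]
Since $r$ is fixed, $h=O(1)$. There are $n=(2r+3)g+m+7$ tasks, the periods are
$O(g)$, and all execution times but one are $O(1)$. Hence
$\log N\leq(2r+3+o(1))\,g\log g$, and $(g/3)^{2rg}\geq N^{1-\varepsilon}$ for
large $g$. The claim on the algorithms follows from Lemma~\ref{lem:sep} and the
description of the backward algorithm.
\end{proof}

\section{Embedding separation problems in the automaton}\label{sec:embed}

The preceding task sets contain many identical tasks. One could hope to handle
them with a relation that permutes tasks, or with a data structure that shares
parts of states. To limit such methods, we embed harder problems in the
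automaton.

A Boolean circuit $\alpha(z,u)$ \emph{certifies} the set of all $z$ for which
$\alpha(z,u)=1$ for some $u$. These circuits have fan-in two, and their size
includes their inputs.

\begin{theorem}\label{thm:embed}
Let $P,Q\subseteq\{0,1\}^k$ be non-empty sets certified by circuits of total
size $q$. Assume that there are no $z\in P$ and $z'\in Q$ with $z'\leq z$. Then
there is a schedulable set of $O(q)$ tasks, with periods $q^{O(1)}$ and with
implicit deadlines in the case of DM, that has states $Z(z)$, $z\in\{0,1\}^k$,
such that:
\begin{enumerate}
\item the states $Z(z)$ differ only in the $\nat$ of $k$ idle tasks;
\item the $i$th of these counters equals $a_i-Gz_i$, where $a_i$ and $G>0$ do
not depend on $z$, and its two values differ in exactly one binary digit;
\item $Z(z)$ is reachable if $z\in P$, and unsafe if $z\in Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\bar z$ for the bitwise complement of $z$, and let
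\[
Y=\{(z,1,0)\mid z\in P\}\cup\{(\bar z,0,1)\mid z\in Q\}.
\]
The bitwise disjunction of two vectors of $Y$ is never all ones. Indeed, the
last two bits would force one vector from each part, and the other bits would
then give $z'\leq z$ with $z\in P$ and $z'\in Q$.

\emph{The formula.} Introducing one variable per gate, we obtain a CNF formula
of size $O(q)$, with at most three literals per clause, whose models project
exactly onto $Y$ on some variables $x_1,\dots,x_{k+2}$. We bound the number of
occurrences as in~\cite{Tov}. A variable $x$ with $o$ occurrences is replaced by
copies $x^0,\dots,x^o$. The $j$th occurrence uses $x^j$, and we add the clauses
$x^j\vee\neg x^{j+1}$, with indices modulo $o+1$, which force all copies to be
equal. For every variable, one of its literals now occurs once and the other
occurs once or twice. From now on $x_i$ stands for $x_i^0$. It has a single
positive occurrence, and these $k+2$ occurrences lie in distinct clauses.

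\emph{The board.} We use a gadget familiar from graph balancing~\cite{EKS}.
There is one bin for each variable and one for each clause. If necessary, we
add a bin with no places and limit $0$ to make $K$ even. Each occurrence of a
literal is a class, with one place in the bin of its variable and one in the
bin of its clause. One of its two pieces has weight $0$. The other, its
\emph{pebble}, has weight $2$ if the literal occurs once, and weight $1$ if it
occurs twice. A variable bin has limit $2$. The limit of a clause bin is the
total weight of the pebbles of that clause, minus one.

A variable bin can hold all the pebbles of either literal, but cannot hold
pebbles of both. A clause bin respects its limit iff at least one of its
pebbles lies in a variable bin. So every layout yields a model in which each
literal with a pebble in a variable bin is true. Conversely, every model yields
a \emph{canonical} layout, in which the variable bins hold exactly the pebbles
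of the true literals.

Let $\pi_i$ be the pebble of the positive occurrence of $x_i$, for
$1\leq i\leq k+2$. Number the bins so that its variable bin is $2i-2$ and its
clause bin is $2i-1$. Give $\pi_i$ the budget $4i-3$, and all other pieces the
budget $2K-2$. Of two compatible layouts, at least one puts $\pi_i$ in its
variable bin, for each $i$. The corresponding models would give two vectors of
$Y$ whose disjunction is all ones. So no two layouts are compatible, and
Theorem~\ref{thm:real} applies. Here $\kappa=3$ and all weights and limits are
at most $5$, which gives $O(q)$ tasks and periods $q^{O(1)}$.

\emph{The states.} Given $z$, let $x=(z,1,0)$. Let $y$ equal $2i-2+x_i$ on
$\pi_i$ and $K-1$ on all other pieces, and put $Z(z)=S[y]$. For $i\leq k$, the
$\nat$ of $\pi_i$ is $(K+1-2i-z_i)G$. Since $K+1-2i$ is odd and $G$ is a power of
two, the first two points hold.

If $z\in P$, then $x\in Y$. The canonical layout $\varphi$ of a model extending
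$x$ has $\varphi(\pi_i)=2i-1-x_i$. Hence $\varphi\leq s$ and
$y=\min(s-\varphi,K-1)$, so $Z(z)$ is reachable. If $z\in Q$, then
$\bar x\in Y$. The canonical layout $\psi$ of a model extending $\bar x$ has
$\psi(\pi_i)=2i-2+x_i$. Hence $\psi\leq y$, so $Z(z)$ is unsafe.
\end{proof}

Intuitively, the execution that leads to $Z(z)$ checks a certificate for
$z\in P$. The counters that record this certificate have all returned to zero
by the time $Z(z)$ is reached. A separator must therefore tell $P$ from $Q$ by
looking at $z$ alone.

\section{Symbolic data structures and coarser simulation relations}
\label{sec:cons}

We begin with data structures. A state is encoded by the binary digits of its
counters, and a representation may behave arbitrarily on strings that encode no
state.

\begin{definition}[DNNF]
A \emph{DNNF} is a circuit of $\wedge$ and $\vee$ gates over literals and
constants in which the subcircuits feeding any $\wedge$ gate have pairwise
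disjoint sets of variables. Its size is its number of wires.
\end{definition}

An ordered BDD, with any variable order, translates into a DNNF of linear size.
Sharing trees are layered acyclic graphs with one layer per task or per
counter, whose paths are states. Suppose more generally that each label is an
arbitrary \emph{set} of values for its task or counter. When periods are
polynomial, each label has a polynomial-size disjunctive normal form over its
own digits, so the graph translates into a DNNF with polynomial overhead. This
includes covering sharing trees~\cite{DRV}. It also includes $\down X$ and
$\up X$ when $X$ is stored with one layer per task and the preorder is a product
over the tasks: replace each label by its closure.

We use the following result of Bova, Capelli, Mengel and
Slivovsky~\cite[Theorems~1 and~4]{BCMS}. For infinitely many $k$, there is a
monotone 2-CNF formula $f$ with $k$ variables and $O(k)$ clauses such that every
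DNNF for $f$ has size $2^{\Omega(k)}$.

\begin{theorem}\label{thm:dnnf}
There is an admissible family in which every DNNF that represents a separator,
or the complement of a separator, has size $2^{\Omega(n)}$. The same bound thus
holds for ordered BDDs and for the sharing trees described above.
\end{theorem}
\begin{proof}
With $f$ as above, let $F(z,z')=f(z)\wedge\neg f(\bar z')$. This function is
monotone and has circuits of size $O(k)$. Apply Theorem~\ref{thm:embed} to
$P=F^{-1}(0)$ and $Q=F^{-1}(1)$, which gives $n=\Theta(k)$ tasks. Every separator
contains $Z(z,z')$ iff $F(z,z')=0$.

The encodings of the states $Z(z,z')$ form a subcube, with one free digit for
each input of $F$. Fixing variables, or exchanging a variable with its
negation, turns a DNNF into a DNNF that is no larger. So a DNNF for a separator
gives one for $\neg F$, and a DNNF for its complement gives one for $F$. Writing
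$\mathbf 1$ for the all-ones vector, we have
$\neg F(\mathbf 1,z')=f(\bar z')$ and $F(z,\mathbf 1)=f(z)$. In both cases we
obtain a DNNF for $f$.
\end{proof}

Since $N=2^{O(n\log n)}$ in any admissible family, the exponent is optimal up to
a logarithmic factor.

We now turn to simulations that combine information from different tasks.

\begin{definition}[Monotone size]
A \emph{monotone real circuit} has gates of fan-in at most two, each computing
an arbitrary non-decreasing real function. A set of states has \emph{monotone
size} at most $\mu$ if, for every choice of the active tasks and of their
counters, its indicator function is computed from the $\nat$ of the idle tasks
by a monotone real circuit with at most $\mu$ gates.
\end{definition}

This measure is suggested by $\idlesim$ itself. If a simulation contains
$\idlesim$, then by transitivity membership in $\down S$ is non-decreasing in
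the $\nat$ of the idle tasks. So for every simulation coarser than $\idlesim$,
the sets $\down S$ have finite monotone size. Polynomial size allows sums with
non-negative coefficients, rounding, thresholds, minima, maxima and sorting. A
relation may thus compare identical idle tasks up to permutation, or compare
the total work that the idle tasks can release in each of polynomially many
windows. It may treat the active tasks in any way at all.

We use Pudlák's theorem~\cite{Pud}. Let
$\omega=\lfloor\frac18(v/\log v)^{2/3}\rfloor$. A monotone real circuit on the
edge indicators of $v$-vertex graphs that outputs $1$ on all $\omega$-cliques
and $0$ on all complete $(\omega-1)$-partite graphs has
$2^{\Omega((v/\log v)^{1/3})}$ gates.

\begin{theorem}\label{thm:mono}
There is an admissible family in which every separator has monotone size at
least
\[
M=2^{\Omega(n^{1/6}/\sqrt{\log n})}.
\]
Hence, with any simulation for which every $\down S$ has monotone size at most
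$\mu$, the forward algorithm ends with at least $M/(\mu+1)$ states. The same
holds for the backward algorithm if the complement of every $\up S$ has monotone
size at most $\mu$.
\end{theorem}
\begin{proof}
Let $P$ be the set of $(\omega-1)$-colourable graphs on $v$ vertices, and $Q$
the set of those that contain an $\omega$-clique. No graph of $Q$ is a subgraph
of a graph of $P$. Both sets are certified by circuits of size $O(v^2\log v)$,
with a colouring or the indicator vector of a clique as the certificate.
Theorem~\ref{thm:embed} gives a task set with
$\binom v2\leq n=O(v^2\log v)$.

Take a separator of monotone size $\mu'$. All states $Z(z)$ have the same
active tasks with the same counters, so a single circuit with at most $\mu'$
gates decides their membership. It outputs $1$ for $z\in P$ and $0$ for
$z\in Q$. Replace each gate $\theta(a,b)$ by the non-decreasing gate
$-\theta(-a,-b)$, and negate the inputs. This negates the output. Each new input
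is a constant or a non-decreasing function $Gz_i-a_i$ of one bit. Adding $1$ to
the output, we obtain a monotone real circuit in $z$, with at most $\mu'+n+1$
gates, that outputs $0$ on $P$ and $1$ on $Q$. The first claim follows from
Pudlák's theorem, since $(v/\log v)^{1/3}=\Omega(n^{1/6}/\sqrt{\log n})$.

If the forward algorithm ends with $X$, then the separator $\down X$ is a union
of $|X|$ sets of monotone size at most $\mu$. Joining their circuits by $\max$
gates gives $|X|(\mu+1)\geq M$. For the backward algorithm, the complement of
$\up X$ is an intersection, and we use $\min$ gates.
\end{proof}

Without monotonicity we obtain a conditional bound, by the argument that
Mundici~\cite{Mun} used for interpolants.

\begin{corollary}
Unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, there is no
polynomial in $n+\max_iT_i$ that bounds the Boolean circuit size of some
separator of every schedulable task set.
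\end{corollary}
\begin{proof}
Let $\mathcal L\in\mathrm{NP}\cap\mathrm{coNP}$. For each input length on which
$\mathcal L$ is not constant, apply Theorem~\ref{thm:embed} to
$P=\{(z,\bar z)\mid z\notin\mathcal L\}$ and
$Q=\{(z,\bar z)\mid z\in\mathcal L\}$. Its hypothesis holds because distinct
vectors $(z,\bar z)$ are incomparable. A circuit for a separator, evaluated on
$Z(z,\bar z)$, decides whether $z\notin\mathcal L$.
\end{proof}

Under this assumption, simulations evaluated by polynomial-size circuits cannot
always give antichains of polynomial size, even if unlimited time is spent
designing a circuit for each task set.

\section{Conclusions and future work}\label{sec:concl}

We have shown that the worst case of the antichain test is not due to a poor
choice of relation in~\cite{LGG}. For DM and EDF on two or more processors, no
task-wise simulation guarantees antichains of size $N^{1-\varepsilon}$. Ordered
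BDDs and sharing trees still need size $2^{\Omega(n)}$ to represent a separator,
and simulations of polynomial monotone size still leave $2^{n^{\Omega(1)}}$
states.

These bounds are asymptotic and their constants are large, so they do not
conflict with the gains observed on random task sets. They also apply only to
algorithms that end with a separator or its complement. A test that omits
transitions by reasoning about worst-case scenarios, as in~\cite{BBT,BBL}, need
not do so. Lower bounds for such tests would be of interest.

Two further questions remain. Our EDF task sets use deadlines shorter than
periods, and we have not treated EDF with implicit deadlines. It is also open
whether decision diagrams can be forced to have size $N^{\Omega(1)}$ when periods
are large, as task-wise antichains can.

\appendix
\section{Proof of Lemma~\ref{lem:pack}}\label{app}

\begin{proof}
In a layout, the pieces of bin $j$ have total size at most
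$\Lambda\Gamma_j+\ell_j=b_j$. Post $j$ has size $h-b_j$, so adding the posts
gives a packing.

Conversely, let $\varphi$ and $\psi$ be packings with $\varphi+\psi\leq s$. Every
post is larger than $h/2$, so no two posts have the same image. Assume by
induction that both packings map each post $j'<j$ to $j'$. Then both images of
post $j$ are at least $j$. Their sum is at most $2j$, so both equal $j$.

It remains to show that $\varphi$ restricts to a layout, the case of $\psi$
being identical. The image of a piece is at most its budget, hence at most
$2K-2$, so it is also the image of a post. The pieces mapped to $j$ thus have
total size at most $b_j$. In particular, there are none for $j\geq K$. For $j<K$
we have $b_j<\Lambda(\Gamma_j+1)$, so their codes add up to at most $\Gamma_j$.
Each class has as many pieces as places, so the codes of all pieces add up to
$\sum_j\Gamma_j$. The codes in bin $j$ therefore add up to exactly $\Gamma_j$,
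and the weights add up to at most $\ell_j$.

When at most $\kappa$ codes are added in base $B$, no carry leaves any of the
lowest $\kappa$ digits, because $\kappa d^\kappa<B$. Hence
$\Gamma_j<(\kappa+1)B^\kappa$, and bin $j$ receives at most $\kappa$ pieces.
Comparing the two expansions of $\Gamma_j$, the classes of these pieces and the
classes of the places are multisets with the same cardinality and the same
first $\kappa$ power sums. By Newton's identities they are equal.
\end{proof}

\end{document}
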